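# Worst-Case Signals for High-Dimensional Covariance Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Malinas and Hero showed that an adaptive matched filter built on optimal nonlinear covariance shrinkage has the nominal false-alarm rate when the signal is uniformly random. We ask how far its calibration can drift when the signal and the covariance are both chosen adversarially. Let the ratio of dimension to sample size tend to $\gamma$. For $\gamma<1$, a nominal false-alarm rate $\alpha$ can grow to at most $\alpha^{1/4}$, and the exponent is best possible over this range. For $\gamma>1$ there is no such guarantee: the worst-case inflation of the null variance is asymptotic to $\frac12\sqrt{(\gamma-1)\kappa}$ as the condition number $\kappa$ grows. For every $\gamma<1$ we also find the exact range of the directional bias of the shrinkage estimator and of its inverse. For small $\gamma$, the extreme bias and inflation factors are $1\pm c_0\sqrt\gamma+O(\gamma)$, where $c_0\approx1.1289$ is determined by a root of $\tan x=x$.

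## I. Introduction

This paper concerns the detection of one particular signal in high-dimensional interference whose covariance must be learned. For each $n$ we are given a unit vector $\mu_n\in\mathbb C^{p_n}$, a test observation $y_n$, and training data $X_n=[x_1,\dots,x_n]$. The hypotheses are

$$\mathcal H_0^n:\ y_n=d_n,\qquad \mathcal H_1^n:\ y_n=a\mu_n+d_n\quad(a\ne0),$$

where $x_1,\dots,x_n,d_n$ are i.i.d. with mean zero and unknown covariance $R_n$. Given an estimator $\hat R_n$, the adaptive matched filter (AMF) declares a detection when $|T_n|^2>t$, where

$$T_n=\mu_n'\hat R_n^{-1}y_n\big/(\mu_n'\hat R_n^{-1}\mu_n)^{1/2}.$$

A prime on a vector or matrix denotes the conjugate transpose. We write $p_0^n$ and $p_1^n$ for the false-alarm and detection rates conditional on $X_n$, and we let $p_n/n\to\gamma$.

For Gaussian data with $n>p_n$, the sample covariance $S_n=X_nX_n'/n$ gives a null distribution that depends on neither $R_n$ nor $\mu_n$ [2]. Its output signal-to-noise ratio, however, is only about $1-\gamma$ times that of the filter that knows $R_n$ [3]. Eigenvalue shrinkage [4]–[6] gives up this invariance in exchange for power.

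Robinson, Malinas and Hero [1] analyzed this exchange for $\mu_n$ uniform on the sphere. They showed that the Ledoit–Péché shrinkage function maximizes the detection rate within a class of shrinkage estimators. They also showed that it calibrates the AMF: the null variance of $T_n$ tends to one, and $\mu_n'\hat R_n^{-1}\mu_n$ predicts the detection rate. They observed that particular signals may fare badly, which is their reason for making the signal random.

Other authors have studied signals that are aligned with the covariance. Limiting performance for a given covariance and signal is known for diagonal loading [7] and for general spectral filters in regression [8]–[10]. Robinson and Latimer [11] optimize shrinkage for a signal prior, and Lin and Pan [12] give precise eigenvector overlap estimates. The simulations of Bartz [13] show that the benefit of nonlinear shrinkage depends on the signal direction. Worst-case results exist for the spiked model [14] and in fixed dimension [15]. We know of no sharp bound on the calibration error of nonlinear shrinkage over all signals and all population spectra.

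We give such bounds here. The first step is an identity that expresses the output variance of the Ledoit–Péché filter through Stein's shrinkage function. The second is to write the directional bias in terms of the phase of a single analytic function, which reduces its optimization to a rearrangement problem. The third is a conformal mapping argument showing that the optimal phase comes from an actual population spectrum. The phase representation [16], [17] and the concave-majorant device [18] used in the second step are classical.

## II. Assumptions and Main Result

We assume the following.

- **(H1)** $x_1,\dots,x_n,d_n$ are independent circular complex Gaussian vectors with mean zero and nonrandom covariance $R_n$.
- **(H2)** $p_n/n\to\gamma\in(0,1)\cup(1,\infty)$. We put $\epsilon=1-\gamma$.
- **(H3)** The eigenvalues of $R_n$ lie in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$, and their empirical distribution converges weakly to $H$.
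- **(H4)** $\mu_n$ is a nonrandom unit vector, and the measures defined by $\int f\,d\sigma_n=\mu_n'f(R_n)\mu_n$ converge weakly to $\sigma$.

We call $(H,\sigma)$ a *scene*. Every pair of compactly supported probability measures on $(0,\infty)$ is a scene, since $o(p_n)$ eigenvalues suffice to carry $\sigma$. The convergence in (H4) always holds along subsequences, so our bounds apply to arbitrary nonrandom signals. The uniform signal of [1] corresponds to $\sigma=H$.

We use three standard facts. First, for $z\in\mathbb C^+$ the equation

$$-zm=1-\gamma+\gamma\int\frac{dH(\tau)}{1+\tau m}\tag{1}$$

has a unique solution $m=m(z)\in\mathbb C^+$. It equals $\int(\lambda-z)^{-1}d\underline F(\lambda)$, where $\underline F$ is the limiting spectral distribution of $X_n'X_n/n$ [20]. It extends continuously to $(0,\infty)$, and $\underline F$ consists of an atom of mass $\max\{\epsilon,0\}$ at zero and the density $\operatorname{Im}m(\lambda)/\pi$ [21]. We call $\{\lambda>0:\operatorname{Im}m(\lambda)>0\}$ the *bulk*.

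Second, by [22], with probability tending to one the nonzero eigenvalues of $S_n$ lie in

$$K=\left[\tfrac12\underline T(1-\sqrt\gamma)^2,\ 2\overline T(1+\sqrt\gamma)^2\right].$$

Put $K_0=K$ if $\gamma<1$ and $K_0=K\cup\{0\}$ if $\gamma>1$.

Third, by [23], $\mu_n'f(S_n)\mu_n\to\int f\,d\rho$ in probability for every $f$ continuous on $K_0$. Here $\rho$ is the probability measure on $K_0$ determined by

$$\int\frac{d\rho(\lambda)}{\lambda-z}=-\frac1z\int\frac{d\sigma(\tau)}{1+\tau m(z)}.\tag{2}$$

**Definition 1.** For $\lambda>0$, the Ledoit–Péché covariance shrinker and Stein's precision shrinker [4], [5] are

$$\delta(\lambda)=\frac1{\lambda|m(\lambda)|^2},\qquad \psi(\lambda)=-2\operatorname{Re}m(\lambda)-\frac\epsilon\lambda.$$

If $\gamma>1$, put $\delta(0)=1/((\gamma-1)m(0))$ and $\psi(0)=0$. From now on $\hat R_n=\delta(S_n)$.

A positive-definite estimator $\tilde R_n$ commuting with $S_n$ is *optimal* if $\|\tilde R_n^{-1}\|$ is bounded in probability, $\tilde R_n(VX_n)=V\tilde R_n(X_n)V'$ for every unitary $V$, and $p_n^{-1}\|\tilde R_n-\hat R_n\|_{\rm Fro}^2\to0$ in probability.

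The last condition is the normalized shrinkage-optimality of [1, Definition 5].

**Definition 2.** For a given scene, let

$$D=\int\delta^{-1}d\rho,\qquad N=\int_K\lambda\psi(\lambda)^2d\rho(\lambda).$$

The *inflation* $\xi$ and the *bias factors* $g$ and $g^*$ are

$$\xi=\frac ND,\qquad g=\frac D{\int\tau^{-1}d\sigma},\qquad g^*=\frac{\int\delta\,d\rho}{\int\tau\,d\sigma}.$$

Let $\xi_+(\gamma)$ and $\xi_-(\gamma)$ be the supremum and infimum of $\xi$ over all scenes. Let $\xi_+(\gamma,\kappa)$ be its supremum over scenes supported in $[1,\kappa]$.

**Definition 3.** Let $\vartheta\approx1.7898$ be such that $2\pi-\vartheta$ is the first positive root of $\tan x=x$. Put

$$\chi(r)=\cos\big(\min\{2\pi r,\vartheta\}\big),\qquad \Phi(x)=\exp\int_0^1\log(x-\chi(r))\,dr.$$

With the principal logarithm, $\Phi$ extends analytically to $\mathbb C\setminus[\cos\vartheta,1]$ and is negative on $(-\infty,\cos\vartheta)$. For $\gamma<1$, let

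$$\ell(x)=1+\gamma-2x+2\epsilon\Phi(x),\qquad g_-(\gamma)=\sup_{x>1}\ell(x),\qquad g_+(\gamma)=\inf_{x<\cos\vartheta}\ell(x).$$

Finally, let $c_0=\big(\tfrac2\pi(\vartheta-\sin\vartheta\cos\vartheta)\big)^{1/2}\approx1.1289$.

**Theorem 1.** *Suppose (H1)–(H4) hold. Let $Z$ be standard complex normal, let $t>0$, and put $\alpha=e^{-t}$.*

*(i) (Rates for a given signal) In probability,*

$$p_0^n\to\alpha^{1/\xi},\qquad p_1^n\to\Pr\big[|\xi^{1/2}Z+aD^{1/2}|^2>t\big],$$

$$\frac{\mu_n'\hat R_n^{-1}\mu_n}{\mu_n'R_n^{-1}\mu_n}\to g,\qquad \frac{\mu_n'\hat R_n\mu_n}{\mu_n'R_n\mu_n}\to g^*.$$

*If the denominator of $T_n$ is replaced by $\|S_n^{1/2}\psi(S_n)\mu_n\|$, the false-alarm rate tends to $\alpha$ in every scene.*

*(ii) (Exact range of the bias) Let $\gamma<1$. As the scene varies, each of $g$ and $(1-\gamma)g^*$ takes exactly the values in $[g_-(\gamma),g_+(\gamma)]$.*

*(iii) (Worst-case false-alarm rate) If $\gamma<1$, every scene satisfies*

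$$g\le\xi\le2(1+\gamma)-\frac{1-\gamma}g<4.\tag{3}$$

*Moreover, $\xi_+(\gamma)\to4$ as $\gamma\uparrow1$. As $\gamma\downarrow0$, both $\xi_\pm(\gamma)$ and $g_\pm(\gamma)$ equal $1\pm c_0\sqrt\gamma+O(\gamma)$.*

*(iv) (Sample-starved case) For fixed $\gamma>1$, as $\kappa\to\infty$,*

$$\xi_+(\gamma,\kappa)=\left(\tfrac12+o(1)\right)\sqrt{(\gamma-1)\kappa}.$$

*(v) (Unavoidability) The extremes in (ii)–(iv) are approached by sequences $(R_n,\mu_n)$ for which (i) holds with every optimal estimator in place of $\hat R_n$.*

*Remark 1.* When $\gamma<1$, multiplying the threshold by four controls the limiting false-alarm rate for every signal and covariance. No smaller factor works for all $\gamma<1$. Without this margin, a nominal rate of $10^{-6}$ can approach $10^{-3/2}$. When $\gamma>1$, no fixed margin suffices.

The limiting output signal-to-noise ratio, relative to that of the filter that knows $R_n$, is $g/\xi$. For $\gamma<1$, minimizing over $g$ in (3) shows that it is at least $(1-\gamma)/(1+\gamma)^2$.

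*Remark 2.* At $\gamma=1/2$, the interval in (ii) is approximately $[0.27,1.92]$. Letting $x\downarrow1$ in Definition 3 gives $g^*\ge2\Phi(1)-1\approx0.45$ for all $\gamma<1$.

A single spike does not produce the constant $c_0$. For $R_n=I+(\sqrt\gamma/r)\mu_n\mu_n'$ with fixed $r\in(0,1]$, the overlap formula of [24] gives $g=1+(2r-r^3)\sqrt\gamma+O(\gamma)$. This coefficient is at most $4\sqrt6/9\approx1.0887$.

*Remark 3.* Part (i), and hence the whole theorem, is unchanged if $\delta$ and $\psi$ are replaced by estimates that are uniformly consistent over the sample eigenvalues. We do not determine $\xi_\pm(\gamma)$ exactly at intermediate $\gamma$, where we have only the bounds of Proposition 4. Signals chosen after seeing $X_n$ are not covered.

## III. Proofs

We drop the index $n$ where convenient and write $\omega=-1/m$. A *unit scene* is one in which $\sigma$ is the point mass at $1$.

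We begin with a regularity lemma. The argument is in the spirit of Biane's treatment of the additive model [19].

**Lemma 1.** *On $K$, the function $m$ is bounded, bounded away from zero, and Hölder continuous of order $1/3$, with constants depending only on $\gamma,\underline T,\overline T$. For $\lambda>0$,*

$$\gamma\int\frac{\tau^2dH}{|\tau-\omega(\lambda)|^2}\le1,\qquad|1+\lambda m(\lambda)|\le\sqrt\gamma.\tag{4}$$

*In the bulk,*

$$\frac1{\delta(\lambda)}=\gamma\int\frac{\tau\,dH}{|\tau-\omega(\lambda)|^2}.\tag{5}$$

*The quantities $\xi,g,g^*$ are weakly continuous on scenes supported in $[\underline T,\overline T]$.*

*Proof.* Equation (1) can be written as

$$z=\omega+\gamma\int\tau\,dH+\gamma\int\frac{\tau^2dH}{\omega-\tau}.\tag{6}$$

Put $v=\operatorname{Im}\omega$ and $A=\gamma\int\tau^2|\omega-\tau|^{-2}dH$. Then $\operatorname{Im}z=v(1-A)$, so $A<1$. Cauchy–Schwarz gives $|z-\omega|\le C$ and

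$$|1+zm|=\left|\gamma\int\frac{\tau\,dH}{\tau-\omega}\right|\le\sqrt\gamma.$$

These estimates bound $|m|$ above and below near $K$. With Fatou's lemma they also give (4). Taking imaginary parts in (1) at a bulk point gives (5).

On the strip $0<\operatorname{Im}z<2$, the function $v$ is bounded. Differentiating (6) and using Cauchy–Schwarz,

$$\operatorname{Re}\frac1{\omega'}=1-A+2v^2\gamma\int\frac{\tau^2dH}{|\omega-\tau|^4}\ge1-A+\frac{2v^2A^2}{\gamma\overline T^2}\ge cv^2.$$

Thus $v^3$ is Lipschitz, and $v$ is Hölder of order $1/3$. The interior gradient estimate for harmonic functions gives $|\omega'(z)|=|\nabla v(z)|\le C(\operatorname{Im}z)^{-2/3}$ for $\operatorname{Im}z\le1$. Integrating along vertical and horizontal segments proves the Hölder bound on $K+i[0,1]$.

If $H_k\to H$, uniqueness in (1) gives $m_k\to m$ on $\mathbb C^+$. By equicontinuity, the convergence is uniform on $K$. If $\gamma>1$, it also holds at zero, since the measures $\underline F_k$ are supported in $K$. By (2), $\rho$ depends continuously on the scene. The last assertion follows. ∎

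The next proposition links the two shrinkers of Definition 1.

**Proposition 1.** $\mu'\hat R^{-1}R\hat R^{-1}\mu\to N$ *in probability.*

*Proof.* We first derive a two-resolvent limit by the usual leave-one-out argument. Fix $z_1,z_2<0$, and put $G_i=(S-z_i)^{-1}$ and $b_i=-z_im(z_i)$. Let $G_i^-$ be the resolvent with $x_1x_1'/n$ removed from $S$. Then $G_ix_1=\beta_iG_i^-x_1$, where $\beta_i\in(0,1]$ is the $(1,1)$ entry of $-z_i(X'X/n-z_i)^{-1}$.

Both $\beta_i$ and $\mu'G_1RG_2\mu$ are $O(n^{-1/2})$-Lipschitz in $X$. By the Gaussian Poincaré inequality, their variances tend to zero. Exchangeability of the columns gives $\mathbb E\beta_i\to b_i$ and

$$\mathbb E\,\mu'G_1SG_2\mu=\mathbb E\big[\beta_1\beta_2\,\mu'G_1^-x_1\,x_1'G_2^-\mu\big]=b_1b_2\,\mathbb E\,\mu'G_1^-RG_2^-\mu+o(1).$$

Also, $(G_i^--G_i)\mu=n^{-1}G_ix_1x_1'G_i^-\mu$ tends to zero in $L^2$. Hence, in probability,

$$b_1b_2\,\mu'G_1RG_2\mu\to\int\frac{\lambda\,d\rho}{(\lambda-z_1)(\lambda-z_2)}.\tag{7}$$

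For a Hölder function $h$ on $I=[0,\max K]$ with $h(0)=0$, define

$$\mathcal Dh(\lambda)=\int\frac{h(u)-h(\lambda)}{u-\lambda}\,d\underline F(u),\qquad\lambda\in K_0.$$

For $h_z(\lambda)=\lambda/(\lambda-z)$ we have $\mathcal Dh_z(\lambda)=-zm(z)/(\lambda-z)$. Therefore (7) gives

$$\|R^{1/2}(\mathcal Dh)(S)\mu\|^2\to\int_K\frac{h(\lambda)^2}\lambda\,d\rho\tag{8}$$

for every real linear combination $h$ of the functions $h_z$, $z<0$.

These combinations are dense in $\{h\in C^1(I):h(0)=0\}$. Indeed, a signed measure annihilating every derivative $h_z'$ has a constant Stieltjes transform on $(-\infty,0)$, and so vanishes. By mollification, they approximate in the $C^{1/4}$ norm every $h\in C^{1/3}(I)$ with $h(0)=0$. The map $\mathcal D$ is bounded from that norm to the supremum norm on $K_0$, because $\underline F$ has a bounded density apart from a possible atom outside $K_0$. Thus (8) holds for all such $h$.

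Take $h=\lambda\psi$ on $K$, interpolated linearly to $h(0)=0$. It remains to show that $\mathcal Dh=1/\delta$.

The function $\Theta(z)=-m(z)(zm(z)+\epsilon)$ has no pole at zero and vanishes at infinity. Its boundary values on $K$ have imaginary part $h\operatorname{Im}m$. Schwarz reflection and Liouville's theorem therefore give $\Theta(z)=\int h(u)(u-z)^{-1}d\underline F(u)$. For $\lambda\in K$, let $z$ approach $\lambda$ vertically to obtain

$$\mathcal Dh(\lambda)=\Theta(\lambda)-h(\lambda)m(\lambda)=-\lambda m^2-\epsilon m+\big(\lambda(m+\bar m)+\epsilon\big)m=\lambda|m|^2.$$

If $\gamma>1$, we also have $\mathcal Dh(0)=\Theta(0)=(\gamma-1)m(0)$. ∎

We now express $D$ through a phase. In a unit scene, put

$$\zeta=1+m,\qquad s(\lambda)=\pi^{-1}\arg\zeta(\lambda+i0)\in[0,1].$$

The function $s$ is defined almost everywhere. By (2), the measure $\lambda\,d\rho$ has Stieltjes transform $1-1/\zeta$. It therefore has mass one, and on the open set $\{\lambda>0:\zeta(\lambda)\ne0\}$,

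$$\lambda\,d\rho=\frac{\operatorname{Im}\zeta}{\pi|\zeta|^2}\,d\lambda.\tag{9}$$

**Lemma 2.** *In a unit scene, $s$ has bounded support, $\int_0^\infty s\,d\lambda=1$, and*

$$\int_K\delta^{-1}d\rho=1+\min\{\gamma,1\}-\frac1\pi\int_0^\infty\sin(2\pi s(\lambda))\,d\lambda.\tag{10}$$

*If $\gamma<1$, then $s=1$ on some interval $(0,\lambda_0)$, and*

$$\int_0^\infty\big(s-\mathbf 1_{(0,1]}\big)\frac{d\lambda}\lambda=\log\epsilon.\tag{11}$$

*Proof.* The function $\log\zeta$ has imaginary part in $(0,\pi)$ on $\mathbb C^+$. It is real on the negative axis and near $+\infty$, and it equals $-1/z+O(z^{-2})$ at infinity. Its Nevanlinna representation is thus

$$\log\zeta(z)=\int_0^\infty\frac{s(\lambda)\,d\lambda}{\lambda-z},\qquad\int_0^\infty s\,d\lambda=1.$$

If $\gamma<1$, then $\zeta(z)=-\epsilon/z+O(1)$ at zero, so $s=1$ just to the right of zero. Subtracting $\log(1-1/z)$ and letting $z\uparrow0$ gives (11).

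The left side of (10) equals $\int(1+|\zeta|^2-2\operatorname{Re}\zeta)\,\lambda\,d\rho$. The first term contributes one. The other two vanish where $\zeta=0$, so (9) evaluates them. They contribute $\underline F((0,\infty))=\min\{\gamma,1\}$ and the sine term, respectively. ∎

We will use two elementary consequences of the definition of $\vartheta$:

$$\int_0^1\chi\,dr=0,\qquad\min_{x>0}\frac{\sin x}x=\cos\vartheta.\tag{12}$$

**Proposition 2.** *If $\gamma<1$, every unit scene satisfies $g_-\le g\le g_+$.*

*Proof.* For $0<r<1$, let $Y(r)$ be the Lebesgue measure of $\{\lambda>0:s(\lambda)>r\}$. This function is nonincreasing, bounded, and bounded away from zero. Since $1/\lambda$ decreases,

$$\int_0^\infty\big(\mathbf 1_{\{s>r\}}-\mathbf 1_{(0,1]}\big)\frac{d\lambda}\lambda\le\log Y(r).$$

Lemma 2 and Fubini's theorem give

$$\int_0^1Y=1,\qquad\int_0^1\log Y\ge\log\epsilon,\qquad g=1+\gamma-2\int_0^1\cos(2\pi r)Y(r)\,dr.\tag{13}$$

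We claim that for $0\le u\le1$,

$$\int_0^u\chi(1-r)\,dr\le\int_0^u\cos(2\pi r)\,dr\le\int_0^u\chi(r)\,dr.$$

The right inequality is an equality when $2\pi u\le\vartheta$. Otherwise it reads $\sin x\ge x\cos\vartheta$ with $x=2\pi(1-u)$, which holds by (12). Replacing $u$ by $1-u$ gives the left inequality.

Since $Y$ is a positive mixture of indicators of intervals $[0,u]$, it follows that

$$\int_0^1\chi(1-r)Y\,dr\le\int_0^1\cos(2\pi r)Y\,dr\le\int_0^1\chi(r)Y\,dr.$$

For $x>1$, the arithmetic–geometric mean inequality and (13) give

$$\int\chi Y=x-\int(x-\chi)Y\le x-\epsilon\Phi(x).$$

For $x<\cos\vartheta$, they give

$$\int\chi(1-r)Y=x+\int(\chi(1-r)-x)Y\ge x+\epsilon|\Phi(x)|=x-\epsilon\Phi(x).$$

Substituting into (13) completes the proof. ∎

This argument used only two integral constraints on the phase. To prove sharpness, we must show that the optimizing phase arises from (1) for some $H$. Two lemmas are needed. The first exchanges covariance and precision. We extend $m$ to the lower half-plane by conjugation.

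**Lemma 3.** *Let $\gamma<1$. For every $H$, there is a compactly supported probability measure $H^*$ on $(0,\infty)$ whose solution of (1) is $m^*(z)=1/m(\epsilon/z)$. The corresponding unit scenes satisfy $g(H^*)=\epsilon g^*(H)$ and $g(H)=\epsilon g^*(H^*)$.*

*Proof.* Put $f(w)=1-\gamma\int\tau(\tau+w)^{-1}dH$. This function maps $\mathbb C^+$ into itself, tends to one at infinity, and is at least $\epsilon$ on $[0,\infty)$. Thus $1/f-1$ maps $\mathbb C^+$ into the lower half-plane, is real-analytic near $[0,\infty]$, and vanishes at infinity. Consequently,

$$\frac1{f(w)}=1+\int\frac{dQ(u)}{u+w}$$

for a finite positive measure $Q$ with compact support in $(0,\infty)$. Setting $w=0$ gives $\int u^{-1}dQ=\gamma/\epsilon$.

Let $H^*$ be the image of $(\epsilon/\gamma)u^{-1}dQ$ under $u\mapsto1/u$. Equation (1) at $\epsilon/z$ gives

$$-zm^*=\frac\epsilon{f(m^*)}=\epsilon+\gamma\int\frac{dH^*(\tau)}{1+\tau m^*}.$$

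Since $m^*$ maps $\mathbb C^+$ into itself, it is the solution for $H^*$.

By (2), the measure $\rho$ for $H^*$ is the image of that for $H$ under $\lambda\mapsto\epsilon/\lambda$. The shrinker for $H^*$ takes the value $1/(\epsilon\delta(\lambda))$ at $\epsilon/\lambda$. This proves the first identity. The second follows because $m^{**}=m$. ∎

**Lemma 4.** *There is a finite positive measure $W$ on $[0,\Phi(1)]$ such that*

$$x=\Phi(x)+\int\frac{dW(u)}{\Phi(x)-u},\qquad x\notin[\cos\vartheta,1].\tag{14}$$

*Proof.* The function $\Phi$ maps $\mathbb C^+$ into itself, and $\Phi(x)=x+O(1/x)$ by (12). Its Nevanlinna representation gives $\operatorname{Im}\Phi(x)\ge\operatorname{Im}x$. The formula

$$\Phi(x)=(x-\cos\vartheta)^{1-\vartheta/2\pi}\exp\left(\frac1{2\pi}\int_0^\vartheta\log(x-\cos\theta)\,d\theta\right)$$

shows that $\Phi$ extends continuously to the real line from either side. It also shows that

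$$\arg\Phi(\cos\theta\pm i0)=\pm\theta/2,\qquad0\le\theta<\vartheta.\tag{15}$$

Let $j(q)=(q+q^{-1})/2$. Within $\mathbb C^+$, this maps $\{|q|>1\}$ onto the upper half-plane and $\{|q|<1\}$ onto the lower half-plane. Define

$$P(q)=\begin{cases}\Phi(j(q)),&|q|>1,\\ q\,\Phi(j(q)),&|q|<1.\end{cases}$$

By (15), the two definitions agree on the arc $q=e^{i\theta}$, $0<\theta<\vartheta$. Hence $P$ is analytic on

$$\Omega=\mathbb C^+\setminus\{e^{i\theta}:\vartheta\le\theta<\pi\}.$$

No limiting value of $P$ at a finite boundary point of $\Omega$ lies in $\mathbb C^+$. On the real axis the limits are real, with $P(0)=1/2$. On the two sides of the slit they are $\Phi(\cos\theta)\le0$ and $e^{i\theta}\Phi(\cos\theta)$. Moreover, $P$ is bounded on bounded sets, and $P(q)\sim q/2$ at infinity.

It follows that $P:P^{-1}(\mathbb C^+)\to\mathbb C^+$ is proper. The number of solutions of $P(q)=w$, counted with multiplicity, is therefore constant for $w\in\mathbb C^+$. For large imaginary $w$ there is exactly one, because $\Phi\circ j$ is univalent near infinity. Thus $P$ has an analytic inverse $q(w)$ on $\mathbb C^+$. Put $\Psi(w)=j(q(w))$, so that $\Psi(\Phi(x))=x$ on $\mathbb C^+$.

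If $|q(w)|\le1$, then $\operatorname{Im}\Psi(w)\le0$. If $|q(w)|>1$, then $w=\Phi(\Psi(w))$, and so $\operatorname{Im}\Psi(w)\le\operatorname{Im}w$. Thus $w-\Psi(w)$ has nonnegative imaginary part throughout $\mathbb C^+$. It is analytic at infinity and vanishes there, so

$$\Psi(w)=w+\int\frac{dW(u)}{w-u}$$

for a finite positive measure $W$.

Finally, $\Phi$ maps $(-\infty,\cos\vartheta)$ onto $(-\infty,0)$ and $(1,\infty)$ onto $(\Phi(1),\infty)$, with positive derivative. Its local inverses extend $\Psi$ analytically, with real values, across both image intervals. This locates the support of $W$. Identity (14) follows on the stated domain by continuity and conjugation. ∎

**Proposition 3.** *For every $\gamma<1$, both $g_-$ and $g_+$ are attained by unit scenes. As $\gamma\downarrow0$, $g_\pm=1\pm c_0\sqrt\gamma+O(\gamma)$.*

*Proof.* The derivative $\Phi'(x)=\Phi(x)\int(x-\chi)^{-1}dr$ tends to one at $\pm\infty$. It tends to infinity as $x\downarrow1$, since $\Phi(1)>0$ and $\int(1-\chi)^{-1}dr=\infty$. It also tends to infinity as $x\uparrow\cos\vartheta$, where $\Phi$ vanishes to order $1-\vartheta/2\pi<1$.

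Each of the two half-lines therefore contains a point $x_*$ with $\Phi'(x_*)=1/\epsilon$. Fix such a point, and define

$$w_*=\Phi(x_*),\qquad x(z)=x_*-\frac{\epsilon w_*}z,\qquad m(z)=\frac{\Phi(x(z))}{w_*}-1.$$

This function $m$ maps $\mathbb C^+$ into itself. We first show that it solves (1) for some population spectrum.

Differentiating (14) at $x_*$ gives $\int(w_*-u)^{-2}dW=\gamma$. Let $H_0$ be the image of $\gamma^{-1}(w_*-u)^{-2}dW$ under $u\mapsto1-u/w_*$. Since $w_*<0$ or $w_*>\Phi(1)$, this is a probability measure with compact support in $(0,\infty)$. Subtract (14) at $x_*$ from (14) at $x(z)$, and divide by $w_*m(z)$. The result is

$$-\frac\epsilon{zm(z)}=1-\gamma\int\frac{\tau\,dH_0(\tau)}{\tau+m(z)}.$$

Replacing $z$ by $\epsilon/z$ shows that $1/m(\epsilon/z)$ solves (1) for $H_0$. By Lemma 3, $m$ solves (1) for $H_0^*$.

We now compute $g$ in the unit scene with spectrum $H_0^*$. By construction,

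$$1+m(z)=\exp\int_0^1\log\left(1-\frac{y(r)}z\right)dr,\qquad y(r)=\frac{\epsilon w_*}{x_*-\chi(r)}>0.$$

Hence $s(\lambda)$ is the measure of $\{r:y(r)>\lambda\}$, and $Y$ in (13) is the nonincreasing rearrangement of $y$. That is, $Y(r)=y(r)$ if $x_*>1$, and $Y(r)=y(1-r)$ otherwise.

The functions $\chi(r)$ and $\cos2\pi r$ agree on $[0,\vartheta/2\pi]$. On the remaining interval they have equal integrals, and $y$ is constant. Since $\int y=\epsilon\Phi'(x_*)=1$, in both cases

$$\int\cos(2\pi r)Y=\int\chi y=x_*-\epsilon w_*.$$

Thus $g=\ell(x_*)$. By Proposition 2 and the definition of $g_\pm$, this equals $g_-$ if $x_*>1$, and $g_+$ if $x_*<\cos\vartheta$.

Direct integration gives $\int\chi^2=c_0^2/8$, so $\Phi(x)=x-c_0^2/(16x)+O(x^{-2})$. For small $\gamma$ we may therefore take $x_*=\pm c_0/(4\sqrt\gamma)+O(1)$. Then $\ell(x_*)=1\mp c_0\sqrt\gamma+O(\gamma)$. ∎

We turn to the false-alarm inflation. In the next two proofs, $\|\cdot\|_\rho$ denotes the norm of $L^2(K,\lambda\,d\rho)$.

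**Proposition 4.** *If $\gamma<1$, every scene satisfies (3), and*

$$\xi_+(\gamma)\ge\left(2-\sqrt{\frac{1-\gamma}{1+\gamma}}\right)^2.$$

*Proof.* Cauchy–Schwarz gives

$$(\mu'\hat R^{-1}\mu)^2\le(\mu'\hat R^{-1}R\hat R^{-1}\mu)(\mu'R^{-1}\mu).$$

By Proposition 1, this yields $g\le\xi$.

Put $b=-\lambda m(\lambda)$. By (4), $|b|^2+\epsilon\le2\operatorname{Re}b\le2|b|$. Hence $0\le\lambda\psi\le2|b|-\epsilon$, and

$$(\lambda\psi)^2\le4|b|^2-4\epsilon|b|+\epsilon^2\le2(1+\gamma)|b|^2-\epsilon^2.\tag{16}$$

Letting $z\to0$ in (2) gives $\int\lambda^{-1}d\rho=\epsilon^{-1}\int\tau^{-1}d\sigma$. Integrating (16) against $\lambda^{-1}d\rho$, we obtain

$$N\le2(1+\gamma)D-\epsilon\int\tau^{-1}d\sigma,$$

which proves (3).

For the lower bound, take the unit scene with $dH=d\tau/(\tau\log L)$ on $[L^{-2},L^{-1}]$, and let $L\to\infty$. The bulk lies in $(0,4/L]$. The sine in (10) vanishes almost everywhere off the bulk, so $D\to1+\gamma$. In the bulk, (5) and (4) give

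$$\lambda\operatorname{Im}m=\gamma\int\frac{\tau\operatorname{Im}\omega}{|\tau-\omega|^2}\,dH\le\frac\pi{\log L},\qquad\lambda|\zeta|\ge1-\sqrt\gamma-\frac4L.$$

By (9),

$$\|\operatorname{Im}m\|_\rho^2=\int_{\rm bulk}\frac{(\operatorname{Im}m)^2}{|\zeta|^2}\,d\underline F\to0.$$

Since $\|m\|_\rho^2=D$ and $\|1/\lambda\|_\rho^2=1/\epsilon$, the triangle inequality yields

$$\sqrt N\ge2\|\operatorname{Re}m\|_\rho-\sqrt\epsilon\to2\sqrt{1+\gamma}-\sqrt\epsilon.$$

Dividing by $\sqrt D$ completes the proof. ∎

**Proposition 5.** *Let $\gamma>1$. Then*

$$\xi_+(\gamma,\kappa)^{1/2}\le2+\left(\gamma+\tfrac12\sqrt{(\gamma-1)\kappa}\right)^{1/2}.$$

*There are scenes supported in $[1,\kappa]$, with $\sigma$ a point mass, for which $\xi\sim\frac12\sqrt{(\gamma-1)\kappa}$ as $\kappa\to\infty$.*

*Proof.* Put $M=\int_K\lambda^{-1}d\rho$. We have $\psi=(\gamma-1)/\lambda-2\operatorname{Re}m$ and $\|m\|_\rho^2\le D$. Therefore

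$$\left|\sqrt\xi-(\gamma-1)\sqrt{M/D}\right|\le2.\tag{17}$$

The function $m$ is analytic at zero, and $m_0=m(0)>0$. Define

$$q(\tau)=\frac{\tau m_0}{1+\tau m_0},\qquad\Delta=\gamma\int q(1-q)\,dH.$$

Equation (1) and its derivative at zero give $\gamma\int q\,dH=1$ and $m'(0)=m_0^2/\Delta$. Expanding (2) at zero then gives

$$M=\frac{m_0}\Delta\int q(1-q)\,d\sigma,\qquad D=(\gamma-1)m_0\int(1-q)\,d\sigma+\int_K\delta^{-1}d\rho.\tag{18}$$

In particular, $(\gamma-1)^2M/D\le(\gamma-1)/\Delta$.

Write $q_1=q(1)$ and $q_2=q(\kappa)$. Integrating $(q-q_1)(q_2-q)\ge0$, and using $q_2(1-q_1)=\kappa q_1(1-q_2)$, we obtain

$$\Delta\ge(1-q_1)(1-q_2)+(\gamma-1)q_1q_2\ge2\sqrt{\frac{\gamma-1}\kappa}\;q_2(1-q_1).$$

Since $q_1\le1/\gamma\le q_2$, the first inequality also gives $\Delta\ge(1-1/\gamma)(1-q_2+q_1)$. Hence

$$q_2(1-q_1)\ge q_2-q_1\ge1-\frac{\gamma\Delta}{\gamma-1}.$$

Combining the last two displays gives $(\gamma-1)/\Delta\le\gamma+\frac12\sqrt{(\gamma-1)\kappa}$. With (17), this proves the upper bound.

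For sharpness, let $H$ have mass $1/\gamma$ at $\kappa$ and its remaining mass at $1$. The number of strong interferers is then asymptotically equal to the number of training samples. Let $\sigma$ be the point mass at $\tau_0=\kappa^{3/5}$. The equation for $m_0$ becomes $(\gamma-1)m_0/(1+m_0)=1/(1+\kappa m_0)$, so

$$m_0\sim((\gamma-1)\kappa)^{-1/2},\qquad\Delta\sim2\sqrt{(\gamma-1)/\kappa},\qquad q(\tau_0)\to1.$$

The first inequality in (4) reads

$$\frac{\kappa^2}{|\kappa-\omega|^2}+\frac{\gamma-1}{|1-\omega|^2}\le1.$$

It excludes $\omega(\lambda)=\tau_0$. By (2), the restriction of $\rho$ to $K$ is therefore carried by the bulk. It also implies $(\gamma-1)/|1-\omega|^2\le2|\omega|/\kappa$, so that $|1-\omega|\ge c\kappa^{1/3}$ for large $\kappa$.

By (5), $1/\delta=O(\kappa^{-2/3})=o(1/\tau_0)$ uniformly in the bulk. Now (18) gives $D\sim(\gamma-1)/\tau_0$ and $M\sim1/(\tau_0\Delta)$. Substituting into (17) proves the claim. ∎

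We can now assemble the main result.

*Proof of Theorem 1.* For (i), conditionally on $X$ the statistic $T_n$ is complex normal. Its mean is zero under $\mathcal H_0^n$ and $a(\mu'\hat R^{-1}\mu)^{1/2}$ under $\mathcal H_1^n$. Its variance is

$$\frac{\mu'\hat R^{-1}R\hat R^{-1}\mu}{\mu'\hat R^{-1}\mu}.$$

The four limits follow from Proposition 1 and the convergence preceding (2). That convergence also gives $\|S^{1/2}\psi(S)\mu\|^2\to N$, which proves the assertion about the new denominator.

For (ii), $\rho$ is linear in $\sigma$, and the ratios $g,g^*,\xi$ are invariant under a common rescaling of $H$ and $\sigma$. Thus $g$ and $g^*$ in any scene are weighted averages of their values in unit scenes. Propositions 2 and 3 give the bounds for $g$ and attain both endpoints. Mixing the two extremal spectra and applying Lemma 1 gives every intermediate value. Lemma 3 transfers the conclusion to $(1-\gamma)g^*$.

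For (iii), Proposition 4 gives (3) and the limit as $\gamma\uparrow1$. By (3) and (ii),

$$g_\pm\le\xi_\pm\le2(1+\gamma)-\frac{1-\gamma}{g_\pm}.$$

The expansion in Proposition 3 then gives that of $\xi_\pm$. Part (iv) is Proposition 5.

For (v), every example above has $\sigma$ equal to a point mass. By Lemma 1, we may approximate its $H$ by a finitely supported measure with an atom at that point, changing $\xi,g,g^*$ arbitrarily little. Realize the new scene with $\mu_n$ in an eigenspace of $R_n$ of dimension at least $cp_n$, where $c>0$.

Let $\tilde R$ be optimal, and put $B=(\tilde R-\hat R)^2$. The law of $B$ is invariant under conjugation by the unitary group of that eigenspace. Averaging over this group and applying Jensen's inequality gives

$$\mathbb E\min\{1,\mu'B\mu\}\le\mathbb E\min\left\{1,\frac{\operatorname{tr}B}{cp_n}\right\}\to0.$$

Thus $\|(\tilde R-\hat R)\mu\|\to0$ in probability. The two estimators commute and their inverses are bounded in probability, so $\|(\tilde R^{-1}-\hat R^{-1})\mu\|\to0$ as well. Every limit in (i) therefore holds for $\tilde R$. ∎
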